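# Res-Match: Gradient Matching without an Error Floor, and Tight Rates for Adaptive Data Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem behind Grad-Match (Killamsetty et al., 2021) bounds the loss of training on weighted subsets by the full-gradient rate plus a multiple of the average matching error. For a fixed subset size, this second term need not decay. We remove it and determine what must take its place. Consider subsets of size $k$ from $N$ examples in dimension $d$, and put $n=\min\{N,d\}$ and $\rho=1/k-1/n$. For a convex target loss, a deterministic rule, Res-Match, reduces the selection term to order $\sqrt{\rho/T}$ after $T$ steps. This order is optimal, even among rules that know the entire problem and use negative weights, under a mild cap on the step size. If the per-example losses are convex and smooth, $S$ subsets give order $\min\{\sqrt{\rho/S},(n\rho^2/S^2)^{1/3}\}$. This is optimal for nonnegative weights, however long each subset is reused.

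## 1. Introduction

Training on a small weighted subset makes each update cheap, and reselecting the subset lets it follow the model. We study the following question: *how much accuracy must be lost when every update may use only $k$ examples?*

Theorem 1 of Killamsetty et al. (2021) gives a first answer. Let $\mathrm{Err}_t$ be the distance between the subset gradient and the gradient of the target (training or validation) loss at step $t$. Let $D$ bound the distance to the optimum. For Lipschitz, smooth and strongly convex losses, their bound is the usual gradient descent rate plus $D$ times an average of the $\mathrm{Err}_t$. Grad-Match is designed to make each $\mathrm{Err}_t$ small.

That quantity cannot always be made small. There are problems with per-example gradients within $\sigma$ of their mean on which every normalized $k$-subset has $\mathrm{Err}_t\ge\sigma\sqrt\rho/2$ (Appendix B.6). The guarantee then stays at order $\sigma D\sqrt\rho$, however long one trains.

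### 1.1 Contributions of this work

**A convergence bound without a floor.** We replace $D\,\mathrm{Err}_t$ by a signed residual in all three parts of the theorem (Theorem 1). Res-Match makes this residual at most proportional to the learning rate. For smooth targets its excess loss is at most
$$\frac{8\beta D^2}{T}+14\,\sigma D\sqrt{\frac\rho T}.$$
The per-example losses may be nonconvex. The target may be a validation loss whose gradient lies in the convex hull of the training gradients.

**A lower bound for arbitrary real weights.** The term $\sigma D\sqrt{\rho/T}$ is unavoidable for every $k<n$ (Theorem 2). The bound holds for every sequence of subsets and weights under the step cap, including the unconstrained weights of orthogonal matching pursuit.

**The optimal number of selection rounds.** For convex smooth per-example losses, we give a faster method (Theorem 3) and a matching lower bound (Theorem 4). Both count subsets instead of steps, so they also describe the effect of reselecting only periodically.

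### 1.2 Related work

Craig (Mirzasoleiman et al., 2020), Grad-Match and the recent GhostMatch (2026) are all shown to converge to a neighborhood determined by the matching error. Cosentino et al. (2020) match the gradient exactly by Carathéodory's theorem, using $d+1$ examples. We treat smaller budgets. Selection by a teacher who knows the optimum was studied by Liu et al. (2017).

The closest rates come from work on ordering a full dataset: random reshuffling (Mishchenko et al., 2020; Liu, 2026), GraB (Lu et al., 2022), and the lower bounds of Rajput et al. (2020) and Cha et al. (2023). Section 4.2 compares them with ours.

We use several existing ideas. Our auxiliary sequence is a proof device of Nemirovski et al. (2009), used here inside the algorithm, and is related to error feedback (Stich and Karimireddy, 2020). Our merging and balancing steps come from the pivotal and cube methods of Deville and Tillé (1998, 2004). Lemma 4 adapts the epoch analysis of Mishchenko et al. (2020). Lemma 5 is the data echoing argument of Agarwal et al. (2020). Turning oscillation into drift with a non-quadratic loss, as in Theorem 4, also underlies the bound of Rajput et al. (2020).

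## 2. Adaptive data subset selection through signed residuals

**Notation.** The per-example losses $L^1,\dots,L^N:\mathbb R^d\to\mathbb R$ are differentiable, with average $L_{\rm tr}$. Throughout, we assume
$$\|\nabla L^i(\theta)-\nabla L_{\rm tr}(\theta)\|\le\sigma\qquad\text{for all } i,\theta.\tag{1}$$
This holds, for instance, if every $L^i$ is $(\sigma/2)$-Lipschitz. The target $L$ is convex and differentiable, with minimizer $\theta^*$. We write $\Delta(\theta)=L(\theta)-L(\theta^*)$ and assume $\|\theta_1-\theta^*\|\le D$.

**Adaptive data subset selection.** A run has the form
$$\theta_{t+1}=\theta_t-\alpha_t\sum_{i\in\mathcal X^t}w_i^t\nabla L^i(\theta_t),\qquad|\mathcal X^t|\le k,\quad \alpha_t>0.\tag{2}$$
Its *effective step* is $a_t=\alpha_t\sum_iw_i^t$. If $k\ge n=\min\{N,d\}$, the conic form of Carathéodory's theorem reproduces $\nabla L_{\rm tr}$ exactly, and selection costs no accuracy. We therefore assume $1\le k<n$ and set $\rho=1/k-1/n$.

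**Convergence analysis.** Let $e_t(w)=\sum_iw_i\nabla L^i(\theta_t)-\nabla L(\theta_t)$ and $e_t=e_t(w^t)$, so that $\mathrm{Err}_t=\|e_t\|$. Fix a closed convex set $\Theta$ containing $\theta_1$ and $\theta^*$; one may take $\Theta=\mathbb R^d$. Starting from $u_1=\theta_1$, define
$$\bar u_t=u_t+\tfrac{\mu\alpha_t}{2}(\theta_t-u_t),\qquad u_{t+1}=\Pi_\Theta(\bar u_t+\alpha_te_t),\tag{3}$$
where $\Pi$ denotes projection, and $\mu=0$ except in part (3) below. The *signed residual* is
$$\mathrm{Res}_t(w)=\langle e_t(w),\bar u_t-\theta_t\rangle+\tfrac32\alpha_t\|e_t(w)\|^2,\qquad \mathrm{Res}_t=\mathrm{Res}_t(w^t).$$

**Theorem 1.** *Every run of the form (2) satisfies the following.*

*(1) If $\|\nabla L(\theta_t)\|\le G$ and $\alpha_t=\alpha$, then*
$$\min_{t\le T}\Delta(\theta_t)\le\frac{D^2}{\alpha T}+\alpha G^2+\frac1T\sum_{t=1}^T\mathrm{Res}_t.$$

*(2) If $L$ is $\beta$-smooth and $\alpha_t=\alpha\le1/(4\beta)$, then*
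$$\min_{t\le T}\Delta(\theta_t)\le\frac{2D^2}{\alpha T}+\frac2T\sum_{t=1}^T\mathrm{Res}_t.$$

*(3) If $\|\nabla L(\theta_t)\|\le G$, $L$ is $\mu$-strongly convex and $\alpha_t=\frac4{\mu(t+1)}$, then*
$$\min_{t\le T}\Delta(\theta_t)\le\frac{8G^2}{\mu(T+1)}+\sum_{t=1}^T\frac{2t}{T(T+1)}\mathrm{Res}_t.$$

The proof is in Appendix B.1. The theorem contains that of Killamsetty et al. up to absolute constants. Indeed, suppose as they do that the iterates are bounded, and let $\Theta$ contain them and have diameter $D$. Then $\alpha_t\mathrm{Err}_t\le D+\alpha_t\|\nabla L(\theta_t)\|$. This gives $\mathrm{Res}_t\le3D\,\mathrm{Err}_t$ in part (2), and $\mathrm{Res}_t\le4D\,\mathrm{Err}_t+\frac32\alpha_tG^2$ in parts (1) and (3).

The gain is that the first term of $\mathrm{Res}_t(w)$ is a single known affine function of $w$. A small subset can control its sign even when it cannot make $\|e_t\|$ small.

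## 3. The Res-Match algorithm

Completing the square shows that minimizing $\mathrm{Res}_t$ is gradient matching with the shifted target $\nabla L(\theta_t)+(\theta_t-\bar u_t)/(3\alpha_t)$. The following procedure solves this problem accurately enough.

**Algorithm 1 (Res-Match, step $t$).**

1. Let $p$ minimize $\mathrm{Res}_t$ over probability vectors on $\{1,\dots,N\}$. If $L=L_{\rm tr}$, the uniform vector may be used instead.
2. By Carathéodory's theorem, find a probability vector $w$ with $e_t(w)=e_t(p)$ and at most $n+1$ positive entries.
3. While $w$ has more than $k$ positive entries, take the two smallest. Move all the mass of one onto the other, in the direction that gives the smaller $\mathrm{Res}_t$.
4. Set $w^t=w$ and apply (2) and (3).

**Lemma 1.** *Algorithm 1 guarantees $\mathrm{Res}_t\le\mathrm{Res}_t(p)+12\rho\sigma^2\alpha_t$.*

**Corollary 1.** *Suppose $\nabla L(\theta_t)$ lies in the convex hull of the $\nabla L^i(\theta_t)$ at every step, as it does when $L=L_{\rm tr}$. In the three settings of Theorem 1, Res-Match with suitable learning rates makes $\min_{t\le T}\Delta(\theta_t)$ at most*
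$$2D\sqrt{\frac{G^2+12\rho\sigma^2}{T}},\qquad\frac{8\beta D^2}{T}+14\sigma D\sqrt{\frac\rho T},\qquad\frac{8(G^2+12\rho\sigma^2)}{\mu(T+1)},$$
*respectively.*

Both are proved in Appendix B.2. If a validation gradient leaves the hull, Lemma 1 still applies. The extra term $\mathrm{Res}_t(p)$ is then the residual of the best reweighting of the whole training set.

### 3.1 A matching lower bound

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $N,d,T$, $k<n$ and $\sigma,D>0$, and put $\varepsilon_T=\sigma D\sqrt{\rho/T}$. There are $(\sigma/D)$-smooth losses $L^i$ satisfying (1), and a starting point with $\|\theta_1-\theta^*\|=D$, such that:*

*(1) $L=L_{\rm tr}$ is convex, $(\varepsilon_T/D)$-Lipschitz and $(\varepsilon_T/D^2)$-smooth;*

*(2) every run (2) with real weights and $|a_t|\le32D/(\sigma\sqrt\rho)$ has $\min_{t\le T+1}\Delta(\theta_t)\ge c\,\varepsilon_T$.*

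The proof is in Appendix B.4. Thus the selection term in the first two bounds of Corollary 1 is optimal whenever it is below the trivial bound, which is $GD$ or $\beta D^2$ respectively.

The cap on $a_t$ exceeds the learning rates of Res-Match by a factor of more than $\sqrt T$. It is not the cause of the slow rate: under the same cap, full gradient descent reaches $O(\varepsilon_T/\sqrt T)$ on this instance.

## 4. Speeding up selection for convex per-example losses

The losses in Theorem 2 are individually nonconvex. In this section every $L^i$ is convex and $\beta$-smooth, and $L=L_{\rm tr}$.

**Selection rounds.** A *round* is a stretch of steps that use one subset. We allow at most $R$ steps per round, so that $R=1$ is the setting of Section 3. Define
$$\Lambda(\epsilon)=\rho\,\min\Big\{\frac{\sigma^2}{\epsilon},\ \sigma\sqrt{\frac{\beta n}{\epsilon}}\Big\},\qquad R'=\begin{cases}R,&k\le n/2,\\1,&k>n/2.\end{cases}$$

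**Matching across rounds.** One subset of size $k$ may be unable to match the gradient, but $O(n/k)$ of them can do so together. We draw an unbiased exact match on at most $n+1$ examples, split its weights into $k$-sparse parts, and use one part per round. At low accuracy we reuse random subsets instead.

**Theorem 3.** *There is a randomized selection algorithm with nonnegative weights and $a_t\le1/\beta$ whose final iterate has $\mathbb E\Delta\le\epsilon$. For an absolute constant $C$, its number of rounds is at most*

*(1) $\displaystyle C\Big(1+\frac{\beta D^2}{R'\epsilon}+\frac{D^2}{\epsilon}\Lambda(\epsilon)\Big)$ in general;*

*(2) $\displaystyle C\Big(\Big(1+\frac{\beta}{\mu R'}\Big)\log\Big(2+\frac{\beta D^2}{\epsilon}\Big)+\frac{\Lambda(\epsilon)}{\mu}\Big)$ if $L$ is $\mu$-strongly convex.*

The algorithm and its analysis are in Appendix B.5.

### 4.1 A matching lower bound on selection rounds

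**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Fix $N,d$, $k<n$ and $\beta,\sigma,\epsilon>0$. Consider runs with $S\ge1$ rounds, any finite number of steps per round, and nonnegative weights that may change at every step.*

*(1) Suppose $\epsilon\le c\beta D^2(1-k/n)$ and $S\le cD^2\Lambda(\epsilon)/\epsilon$. Then there are convex $\beta$-smooth losses satisfying (1), with $\|\theta_1-\theta^*\|=D$, on which every iterate of every such run has $\Delta>\epsilon$. The step sizes are unrestricted.*

*(2) Suppose $0<\mu\le c\beta(1-k/n)$ and $S\le c\Lambda(\epsilon)/\mu$. Then the same conclusion holds with $\mu$-strongly convex losses and any initial distance of at least $3\sqrt{\epsilon/\mu}$, for all runs with $a_t\le1/\mu$.*

The proof is in Appendix B.6. For every $k<n$ and every $R$, Theorems 3 and 4 agree up to absolute constants once $\epsilon$ is small. For $k\le n/2$ and large $R$, their first parts agree throughout the range $\epsilon\le c\beta D^2/2$.

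There is therefore a sharp threshold at $k=n$. On smooth strongly convex problems, $n$ examples per round give linear convergence. With $n-1$ examples, the worst-case number of rounds grows like $\epsilon^{-1/2}$.

### 4.2 Connections to existing work

**Random minibatches.** For $L=L_{\rm tr}$ and $k\le n/2$, Corollary 1 has the order that minibatch SGD attains in expectation. It adds a deterministic guarantee, validation targets, and the factor $1-k/n$. Theorem 2 shows that no selection rule improves this order without further assumptions.

**Random reshuffling.** For $k=1$ and $T$ steps, Liu (2026) proves the rate
$$\frac{\beta D^2}{T}+\min\Big\{\frac{\sigma D}{\sqrt T},\Big(\frac{\beta N\sigma^2D^4}{T^2}\Big)^{1/3}\Big\},$$
assuming only a variance bound at $\theta^*$. Under (1), Theorem 3 replaces $N$ by $\min\{N,d\}$. It also covers every subset size and the reuse of subsets.

**Designed orderings.** In the strongly convex case, GraB attains $\tilde O(\beta^2\sigma^2/(\mu^3T^2))$ times a squared herding constant, once $T\gtrsim N\beta/\mu$. For convex components, Cha et al. (2023) prove the lower bound $\Omega(\beta\sigma^2/(\mu^2T^2))$ for permutations with a constant step size. Theorems 3 and 4 show that the large-$S$ rate for weighted selection is exactly of order $n\rho^2\beta\sigma^2/(\mu^2S^2)$. Our lower bound lets examples be skipped, repeated and reweighted freely.

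## 5. Conclusions

The floor in the Grad-Match guarantee can be removed at every subset size. The true cost of selection is governed by $1/k-1/\min\{N,d\}$. For convex targets it decays with exponent $1/2$ in general, and with exponent $2/3$ when the per-example losses are convex and smooth.

Our optimality claims concern the selection terms and the iterates of (2). They do not cover momentum, control variates or averaged outputs. We count steps and subsets, and do not count the full gradient passes used to choose the subsets. We do not know whether negative weights can improve on Theorem 4.

# Appendix

## A. Summary of notation

| Symbol | Meaning |
|---|---|
| $N,\ d,\ k$ | number of examples, dimension, subset size |
| $n,\ \rho$ | $\min\{N,d\}$ and $1/k-1/n$ |
| $T,\ S,\ R$ | steps, rounds, maximum steps per round |
| $\beta,\ \mu,\ G,\ \sigma$ | smoothness, strong convexity, gradient bound, deviation bound in (1) |
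| $\Delta,\ D$ | excess target loss, initial distance |

Other symbols are local to each proof.

## B. Proofs of the technical results

### B.1 Proof of Theorem 1

Write $\alpha=\alpha_t$, and note that $\mu\alpha/2\le1$ in all three parts. Since $\theta_{t+1}=\theta_t-\alpha(\nabla L(\theta_t)+e_t)$, strong convexity with parameter $\mu\ge0$ gives
$$\|\theta_{t+1}-\theta^*\|^2\le(1-\mu\alpha)\|\theta_t-\theta^*\|^2-2\alpha\Delta(\theta_t)-2\alpha\langle e_t,\theta_t-\theta^*\rangle+2\alpha^2\|\nabla L(\theta_t)\|^2+2\alpha^2\|e_t\|^2.$$
Projection is nonexpansive and the squared norm is convex, so (3) gives
$$\|u_{t+1}-\theta^*\|^2\le(1-\tfrac{\mu\alpha}2)\|u_t-\theta^*\|^2+\tfrac{\mu\alpha}2\|\theta_t-\theta^*\|^2+2\alpha\langle e_t,\bar u_t-\theta^*\rangle+\alpha^2\|e_t\|^2.$$
Put $P_t=\|\theta_t-\theta^*\|^2+\|u_t-\theta^*\|^2$, so that $P_1\le2D^2$. Adding the two inequalities yields
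$$\Delta(\theta_t)\le\frac{(1-\mu\alpha_t/2)P_t-P_{t+1}}{2\alpha_t}+\alpha_t\|\nabla L(\theta_t)\|^2+\mathrm{Res}_t.\tag{4}$$

For part (1), average (4) over $t$. For part (2), first use $\alpha\|\nabla L(\theta_t)\|^2\le2\alpha\beta\Delta(\theta_t)\le\Delta(\theta_t)/2$. For part (3), multiply (4) by $t$ to obtain
$$t\Delta(\theta_t)\le\frac\mu8\big(t(t-1)P_t-t(t+1)P_{t+1}\big)+\frac{4G^2}\mu+t\,\mathrm{Res}_t.$$
Sum over $t$ and divide by $T(T+1)/2$. ∎

### B.2 Proofs of Lemma 1 and Corollary 1

Suppose $w$ has $m>k$ positive entries. The two smallest satisfy $w_i+w_j\le2/m$, so $w_iw_j\le m^{-2}$. Let $z=\nabla L^i(\theta_t)-\nabla L^j(\theta_t)$, which has norm at most $2\sigma$.

The two possible merges change $e_t(w)$ by $w_jz$ and by $-w_iz$. Give them probabilities $w_i/(w_i+w_j)$ and $w_j/(w_i+w_j)$. The change then has mean zero and second moment $w_iw_j\|z\|^2$. Hence the better merge increases $\mathrm{Res}_t$ by at most $6\alpha_t\sigma^2/m^2$. Lemma 1 follows from
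$$\sum_{m=k+1}^{n+1}\frac1{m^2}\le\frac1k-\frac1{n+1}=\rho+\frac1{n(n+1)}\le2\rho.$$

Under the hypothesis of Corollary 1, $\mathrm{Res}_t(p)\le0$. Substitute $\mathrm{Res}_t\le12\rho\sigma^2\alpha_t$ in Theorem 1. In part (1) take $\alpha=D/\sqrt{T(G^2+12\rho\sigma^2)}$. In part (2) take $\alpha=\min\{1/(4\beta),\,D/(\sigma\sqrt{12\rho T})\}$. In part (3) use $t\alpha_t\le4/\mu$. ∎

### B.3 A simplex of examples

Both lower bounds use $\theta=(x,y)\in H\times\mathbb R$, where $H=\{x\in\mathbb R^n:\sum_jx_j=0\}$. This space has dimension $n$. If $d>n$, the remaining coordinates start and stay at zero. The losses ignore them, except for a term $\frac\mu2\|\cdot\|^2$ in the strongly convex case.

Split the examples into $n$ types, of sizes $N_j\in\{\lfloor N/n\rfloor,\lceil N/n\rceil\}$. Put $c_j=\lfloor N/n\rfloor/N_j\in[\frac12,1]$. For an example $i$ of type $j$, let $v_i=c_j\Pi_H\mathbf e_j$, where $\mathbf e_j$ is the $j$th coordinate vector. Then $\|v_i\|\le1$ and $\sum_iv_i=0$.

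**Lemma 2.** *If $w\in\mathbb R^N$ has at most $k$ nonzero entries, then $\|\sum_iw_iv_i\|\ge\frac12\sqrt\rho\,|\sum_iw_i|$.*

*Proof.* We have $\sum_iw_iv_i=\Pi_Hu$ for a $k$-sparse $u\in\mathbb R^n$ with $\sum_iw_i=\sum_ju_j/c_j$. Cauchy–Schwarz gives $|\sum_iw_i|\le2\sqrt k\|u\|$. It also gives
$$\|\Pi_Hu\|^2=\|u\|^2-\tfrac1n\Big(\sum_ju_j\Big)^2\ge k\rho\|u\|^2.\qquad∎$$

### B.4 Proof of Theorem 2

We make the per-example deviations tangent to the level sets of a convex potential $\Phi$. A straight step along a tangent raises $\Phi$, whatever the signs of the weights, and this offsets most of the progress.

Write $s=\|x\|$, $\hat x=x/s$ and $r=\|\theta\|$. Let $\psi\in[0,\pi]$ be the angle between $\theta$ and the positive $y$-axis. Put $b=14D$, $\theta^*=(0,b)$ and $\theta_1=(0,15D)$.

**The deviations.** For $\theta\ne0$, define
$$U_0(\theta)=\begin{cases}x|y|/r^2,&s\le|y|,\\x/(2s),&s\ge|y|.\end{cases}$$
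The two formulas equal $\frac12|\sin2\psi|\,\hat x$ and $\frac12\hat x$. Their values and first derivatives therefore agree at $\psi=\pi/4$ and $\psi=3\pi/4$. On each piece, for a unit vector $v$, the gradient and Hessian of $\langle v,U_0\rangle$ have norms $O(1/r)$ and $O(1/r^2)$, with absolute constants.

Fix a smooth function $\chi$ that is $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. Set $U(\theta)=b\,\chi(r/b)\,U_0(\theta)$. For an absolute constant $C_0\ge1$ and all $\|v\|\le1$, the function $\langle v,U\rangle$ is $C_0$-Lipschitz and $(C_0/b)$-smooth.

Suppose $r\ge b$ and $\psi\le\pi/4$. For $v\in H$, let $v_\perp$ be its component orthogonal to $\hat x$. Differentiating in polar coordinates gives
$$\|\nabla\langle v,U\rangle\|^2=\frac{b^2}{r^2}\big(\cos^2(2\psi)\langle v,\hat x\rangle^2+\cos^2(\psi)\|v_\perp\|^2\big)\ge\frac{b^2}{r^2}\cos^2(2\psi)\|v\|^2.\tag{5}$$
The inequality extends to $x=0$ by continuity.

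**The losses.** Put $\nu=\sigma\sqrt\rho/C_0$ and $g=\nu/(68\sqrt T)$. Let
$$Z=\{(u,\tau)\in H\times\mathbb R:\ \tau\ge-1,\ 2\|u\|+\tau\le1\},$$
and define
$$L(\theta)=g\max_{z\in Z}\Big\{\langle z,\theta-\theta^*\rangle-\frac D2\|z\|^2\Big\},\qquad L^i=L+\frac\sigma{C_0}\langle v_i,U\rangle.$$
Then $\nabla L(\theta)=g\,\Pi_Z((\theta-\theta^*)/D)$. So $L$ is convex, $\sqrt2g$-Lipschitz and $(g/D)$-smooth, with minimum $0$ at $\theta^*$. The $L^i$ average to $L$, satisfy (1), and are $(\sigma/D)$-smooth.

The set $Z$ contains the ball of radius $1/\sqrt5$ about the origin. Hence
$$\|\theta-\theta^*\|\ge D/2\quad\Longrightarrow\quad L(\theta)\ge gD\Big(\frac1{2\sqrt5}-\frac1{10}\Big)\ge\frac{gD}{10}.\tag{6}$$
The normal cone of $Z$ at $(\hat x,-1)$ is generated by $(2\hat x,1)$ and $(0,-1)$. It contains $(\theta-\theta^*)/D-(\hat x,-1)$ when $s\ge7D$ and $y\le16D$. Therefore
$$s\ge7D,\quad y\le16D\quad\Longrightarrow\quad\nabla L(\theta)=g(\hat x,-1).\tag{7}$$

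**The potential.** Let $\mathcal K=\{s\le y\}$, and define
$$\Phi(\theta)=\max\{\langle z,\theta\rangle:z\in\mathcal K,\ \|z\|\le1\}.$$
This function is 1-Lipschitz and satisfies $y\le\Phi\le r$. When $\Phi(\theta)>0$, the maximizer is $z=\theta/r$ if $\theta\in\mathcal K$. Otherwise $|y|<s$, and the maximizer is $z=(\hat x,1)/\sqrt2$.

We claim that every allowed step $\theta\to\theta'$ from a point with $\Phi(\theta)\ge b$ satisfies
$$\Phi(\theta')\ge\min\{\Phi(\theta),15D\}-\frac D{2T}.\tag{8}$$
Absorb the learning rate into the weights, and put $a=\sum_iw_i$ and $v=\sum_iw_iv_i$. Then $|a|\le32D/\nu$, and
$$\theta'=\theta-a\nabla L(\theta)-\frac\sigma{C_0}\nabla\langle v,U\rangle(\theta).$$
The derivative of $U$ at $\theta$ in the direction $z$ is zero. Inside $\mathcal K$ this follows from homogeneity, and outside it follows from $U=b\hat x/2$. Thus
$$\Phi(\theta')\ge\langle z,\theta'\rangle=\Phi(\theta)-a\langle\nabla L(\theta),z\rangle.\tag{9}$$

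*Case 1: $\Phi(\theta)>16D$.* Since $\sqrt2g|a|\le D$, (9) gives $\Phi(\theta')\ge15D$.

*Case 2: $\Phi(\theta)\le16D$ and $\theta\notin\mathcal K$.* Here $s\ge\Phi(\theta)/\sqrt2\ge7D$. By (7), $\langle\nabla L(\theta),z\rangle=0$, so $\Phi$ does not decrease.

*Case 3: $\theta\in\mathcal K$ and $14D\le r\le16D$.* Put $\xi=\cos2\psi\in[0,1]$. We first show that
$$|\langle\nabla L(\theta),z\rangle|\le3g\xi.\tag{10}$$
If $s\ge7D$, then by (7) the left side equals $g(\cos\psi-\sin\psi)\le g\xi$. If $s<7D$, then $\psi<\pi/6$ and $\xi>\frac12$, so the Lipschitz bound $\sqrt2g$ suffices.

If $\xi<24g/\nu$, then (9) and (10) bound the decrease of $\Phi$ by $72g^2|a|/\nu\le2304Dg^2/\nu^2$.

Now suppose $\xi\ge24g/\nu$. Write $\theta'=\langle z,\theta'\rangle z+\ell z_\perp$, where $\ell\ge0$ and $z_\perp$ is a unit vector orthogonal to $z$. By (5), Lemma 2 and $b/r\ge7/8$,
$$\ell\ge\tfrac7{16}\nu|a|\xi-\sqrt2g|a|\ge\tfrac14\nu|a|\xi.$$
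Choose the acute angle $\varphi$ with $\sin\varphi=12g/\nu$. Then $\sin\varphi\le\xi/2\le\sin(\pi/4-\psi)$, so the unit vector $z\cos\varphi+z_\perp\sin\varphi$ lies in $\mathcal K$. Testing $\theta'$ against it gives
$$\Phi(\theta')\ge r\cos\varphi-3g|a|\xi+\ell\sin\varphi\ge r\cos\varphi\ge r-r\sin^2\varphi\ge r-\frac{2304Dg^2}{\nu^2}.$$
In both subcases, $2304g^2/\nu^2\le1/(2T)$ proves (8).

Finally, $\Phi(\theta_1)=15D$ and $\Phi(\theta^*)=14D$. By (8), $\Phi(\theta_t)\ge14.5D$ for all $t\le T+1$, and hence $\|\theta_t-\theta^*\|\ge D/2$. Now (6) proves the theorem with $c=1/(680C_0)$. ∎

### B.5 Proof of Theorem 3

Put
$$n'=\min\{N,d+1\},\qquad h=n'-k,\qquad\bar m=\frac{3n'}k,\qquad V=\frac{16h^2\sigma^2}{n'^3}.$$
Since $n\le n'\le n+1$ and $h\le2(n-k)$, we have
$$\bar m\le6n/k,\qquad\bar m^2V\le576\,n\rho^2\sigma^2.\tag{11}$$

**Lemma 3.** *Fix $\theta$, and let $\delta_i=\nabla L^i(\theta)-\nabla L(\theta)$. One can draw nonnegative $k$-sparse vectors $q^1,\dots,q^m$, with $m\le\bar m$, that have the following properties.*

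*(a) Their sum $p$ is a probability vector with $\sum_ip_i\delta_i=0$ and $\mathbb Ep_i=1/N$.*

*(b) Put $\tau_j=\sum_iq_i^j$ and $Y=\sum_j\tau_j\big\|\sum_{l<j}\sum_iq_i^l\delta_i\big\|^2$. Then $\mathbb EY\le V$.*

*Proof.* Start with the uniform vector $p$. While its support has more than $d+1$ elements, choose a nonzero $z$ on that support with $\sum_iz_i=0$ and $\sum_iz_i\delta_i=0$. The line $p+\mathbb Rz$ meets the simplex in a segment. Move to one of its endpoints, with probabilities that preserve the mean. Each move shrinks the support, so the process ends with a vector satisfying (a). Pad its support with zero-weight indices to size $n'$, and condition on $p$.

*Case 1: $h>n'/4$.* Cut each positive $p_i$ into $\lceil n'p_i\rceil$ equal pieces. There are $M\in[n',2n']$ pieces, each of mass at most $1/n'$. Order them uniformly at random, and let the $q^j$ be consecutive groups of $k$ pieces. Then $m=\lceil M/k\rceil\le\bar m$.

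Attach to each piece the vector given by its mass times its $\delta_i$. These vectors $z_1,\dots,z_M$ sum to zero, and $\sum_l\|z_l\|^2\le\sigma^2/n'$. A random prefix of length $j$ has second moment
$$\frac{j(M-j)}{M(M-1)}\sum_l\|z_l\|^2\le\frac{\sigma^2}{2n'}.$$
Since $\tau_j\le k/n'$ and $(m-1)k\le2n'$, we get $\mathbb EY\le\sigma^2/n'\le V$.

*Case 2: $h\le n'/4$.* Call the $\ell=\lceil n'/2\rceil$ smallest of the $n'$ weights *light*. Each is at most $2/n'$. Draw $h$ light indices uniformly without replacement. Define $q^2_i=p_i$ on the drawn indices, $q^2_i=0$ on the other light indices, and $q_i^2=(h/\ell)p_i$ elsewhere. Let $q^1=p-q^2$.

The two supports have sizes at most $n'-h=k$ for $q^1$ and $h+n'/2\le k$ for $q^2$. Also $\tau_2\le4h/n'$. Because $\mathbb Eq^2=(h/\ell)p$, the vector $\sum_iq_i^1\delta_i=-\sum_iq_i^2\delta_i$ has mean zero. Its variance is that of a sum of $h$ draws without replacement, so it is at most $h(2\sigma/n')^2$. Hence $\mathbb EY\le V$. ∎

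A *sweep* from $\vartheta_0=\theta$ consists of the $m$ one-step rounds
$$\vartheta_j=\vartheta_{j-1}-\eta\sum_iq_i^j\nabla L^i(\vartheta_{j-1}),\qquad j=1,\dots,m.$$
Write $\theta^+=\vartheta_m$.

**Lemma 4.** *If $\eta\le1/(8\beta)$, then $\mathbb E\|\theta^+-\theta^*\|^2\le\|\theta-\theta^*\|^2-\eta\Delta(\theta)+4\beta\eta^3V$.*

*Proof.* Let $g=\nabla L(\theta)$ and $Q=\sum_j\tau_j\|\vartheta_{j-1}-\theta\|^2$. Since $\sum_j\tau_j=1$, evaluating all gradients at $\theta$ changes any partial sum of the weighted gradients by at most $\beta\sqrt Q$. Minkowski's inequality therefore gives $\sqrt Q\le\eta(\|g\|+\sqrt Y+\beta\sqrt Q)$, and so
$$Q\le3\eta^2(\|g\|^2+Y).$$
By Lemma 3(a), we also have $\|\theta^+-\theta\|\le\eta(\|g\|+\beta\sqrt Q)$.

Convexity and smoothness of $L^i$ give
$$\langle\nabla L^i(\vartheta),\theta-\theta^*\rangle\ge L^i(\theta)-L^i(\theta^*)-\tfrac\beta2\|\vartheta-\theta\|^2.$$
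Summing with the weights $q_i^j$ and expanding the square, we obtain
$$\|\theta^+-\theta^*\|^2\le\|\theta-\theta^*\|^2-2\eta\sum_ip_i\big(L^i(\theta)-L^i(\theta^*)\big)+2\eta^2\|g\|^2+\tfrac54\eta\beta Q.$$
The last two terms total at most $\frac52\eta^2\|g\|^2+4\beta\eta^3Y$. Moreover, $\frac52\eta^2\|g\|^2\le5\beta\eta^2\Delta(\theta)\le\eta\Delta(\theta)$. Take expectations and apply Lemma 3. ∎

**Lemma 5.** *Draw $i_1,\dots,i_k$ independently and uniformly, and let $\hat L=\frac1k\sum_jL^{i_j}$. Let $\theta^+$ be the result of $R$ gradient steps on $\hat L$ from $\theta$, each of size $\eta/R\le1/\beta$. Then*
$$\mathbb E\|\theta^+-\theta^*\|^2\le\|\theta-\theta^*\|^2-2\eta\,\mathbb E\Delta(\theta^+)+4\eta^2\sigma^2/k.$$

*Proof.* The standard gradient descent inequality, together with the monotone decrease of $\hat L$, gives
$$2\eta\big(\hat L(\theta^+)-\hat L(\theta^*)\big)\le\|\theta-\theta^*\|^2-\|\theta^+-\theta^*\|^2.$$
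Resample $i_1$, and call the resulting endpoint $\tilde\theta$. The gradient step is nonexpansive, and resampling changes $\nabla\hat L$ by at most $2\sigma/k$. Thus $\|\theta^+-\tilde\theta\|\le2\eta\sigma/k$.

The function $L-L^{i_1}$ is $\sigma$-Lipschitz. It has mean zero at $\tilde\theta$, which is independent of $i_1$. By symmetry,
$$\mathbb E(L-\hat L)(\theta^+)=\mathbb E(L-L^{i_1})(\theta^+)\le2\eta\sigma^2/k.$$
Together with $\mathbb E\hat L(\theta^*)=L(\theta^*)$, this proves the lemma. ∎

**Proof of part (1).** We allow a random start with $\mathbb E\|\theta_1-\theta^*\|^2\le D^2$. If $\epsilon\ge\beta D^2/2$, the start already suffices. Otherwise we use one of two procedures.

*Sweeps.* Take $\eta=\min\{1/(8\beta),\sqrt{\epsilon/(8\beta V)}\}$ and $J=\lceil2D^2/(\eta\epsilon)\rceil\le3D^2/(\eta\epsilon)$. Perform a number of sweeps drawn uniformly from $\{0,\dots,J-1\}$. Telescoping Lemma 4 gives $\mathbb E\Delta\le D^2/(\eta J)+4\beta\eta^2V\le\epsilon$. By (11), the number of rounds is at most
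$$J\bar m=O\Big(\frac{D^2}\epsilon\Big(\frac{\beta n}k+\rho\sigma\sqrt{\frac{\beta n}\epsilon}\Big)\Big).\tag{12}$$

*Random subsets.* Take $\eta=\min\{R/\beta,\,k\epsilon/(4\sigma^2)\}$ and $J=\lceil D^2/(\eta\epsilon)\rceil$. Perform a number of rounds drawn uniformly from $\{1,\dots,J\}$. Telescoping Lemma 5 gives $\mathbb E\Delta\le\epsilon$, with
$$J\le1+\frac{D^2}\epsilon\Big(\frac\beta R+\frac{4\sigma^2}{k\epsilon}\Big).\tag{13}$$

Suppose $k\le n/2$, so that $1/k\le2\rho$. If $\sigma^2<\beta n\epsilon$, use (13). Otherwise $\beta n/k\le2\rho\sigma\sqrt{\beta n/\epsilon}=2\Lambda(\epsilon)$, and (12) gives the claim.

Suppose $k>n/2$, so that $n/k<2$ and $\rho n<1$. Then $\rho\sigma\sqrt{\beta n/\epsilon}$ equals $\Lambda(\epsilon)$ when $\sigma^2\ge\beta n\epsilon$, and is at most $\beta$ otherwise. Again (12) gives the claim.

**Proof of part (2).** Let $J=\lceil\log_2(2+\beta D^2/\epsilon)\rceil$ and $\epsilon_j=2^{J-j}\epsilon$. Initially $\Delta\le\epsilon_0$. If $\mathbb E\Delta\le\epsilon_{j-1}$, strong convexity bounds the mean squared distance to $\theta^*$ by $4\epsilon_j/\mu$. Part (1) then reaches $\epsilon_j$ in
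$$O\Big(1+\frac\beta{\mu R'}+\frac{\Lambda(\epsilon_j)}\mu\Big)$$
rounds. Sum over $j=1,\dots,J$, using $\Lambda(2\epsilon)\le\Lambda(\epsilon)/\sqrt2$. ∎

### B.6 Proof of Theorem 4

The optimum will be the apex of a narrow cone. Progress toward it on few types of examples forces the iterate sideways, and the gradient outside the cone pushes the iterate away from the apex.

**Parameters.** In part (1), define $\mu=9\epsilon/D^2$. In part (2), define $D=3\sqrt{\epsilon/\mu}$. After adjusting $c$, in both parts we have
$$\mu D^2=9\epsilon,\qquad\mu\le c\beta(1-k/n),\qquad S\le c\Lambda(\epsilon)/\mu.$$
Group the rounds into $I=\lceil S/m\rceil\le2S/m$ consecutive blocks of at most $m$ rounds, where
$$m=\min\big\{S,\ \max\{1,\lfloor n/(2k)\rfloor\}\big\}.$$
Each block involves at most $K=mk<n$ types. Put
$$\omega=\frac n{n-K},\qquad\nu=\frac\sigma{\sqrt{K\omega}},\qquad g=\mu D,\qquad\gamma_0=\sqrt{\frac{12\omega\mu}\beta},\qquad\gamma=\max\Big\{\frac{8g}\nu,\gamma_0\Big\}.$$
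We claim that, for small enough $c$,
$$\gamma\le1\qquad\text{and}\qquad14Ig\gamma/\nu\le\tfrac12.\tag{14}$$

Either $K\le n/2$ or $K=k$. In both cases $\omega\le2n/(n-k)=2/(k\rho)$. This gives $\gamma_0^2\le24c$ and
$$\frac{Ig^2}{\nu^2}\le\frac{36S\mu\epsilon}{\rho\sigma^2}\le36c.$$
These estimates give $\gamma\le1$ and handle the term $8g/\nu$ in (14). It remains to bound $Ig\gamma_0/\nu$. If $m=S$, then $I=1$ and this quantity is at most $6\sqrt c$. Otherwise $K\ge n/4$, and
$$\frac{Ig\gamma_0}\nu\le6\sqrt{12}\,\frac{S\mu\sqrt\epsilon}{\sigma\sqrt\beta}\cdot\frac{k\omega}{\sqrt K}\le\frac{84\,S\mu}{\rho\sigma\sqrt{\beta n/\epsilon}}\le84c.$$
This proves (14).

**The losses.** Let $\mathcal C=\{(x,y):\|x\|\le\gamma y\}$, and define
$$L(\theta)=\phi(\theta)+\frac\beta4\operatorname{dist}(\theta,\mathcal C)^2,\qquad L^i(\theta)=L(\theta)-\sigma\langle v_i,x\rangle.$$
In part (2), $\phi(\theta)=\frac\mu2\|\theta\|^2$. In part (1), $\phi(\theta)=\frac\mu2y^2$ for $|y|\le D$, and $\phi(\theta)=g|y|-\frac\mu2D^2$ otherwise.

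These losses are convex and $\beta$-smooth, are $\mu$-strongly convex in part (2), and satisfy (1). Their average $L$ has minimum $0$ at the origin. Start at $(0,y_1)$ with $y_1=D$, or with any $y_1\ge D$ in part (2). By Lemma 2, all $k$-sparse weights that sum to one have $\mathrm{Err}_t\ge\sigma\sqrt\rho/2$ here, as stated in the introduction.

Write the gradient of the distance term at $\theta_t$ as $(p_t,-q_t)$. It lies in the polar cone of $\mathcal C$, so $q_t\ge\gamma\|p_t\|$. Its norm is $\frac\beta2\operatorname{dist}(\theta_t,\mathcal C)$.

Call time $t$ *near* if $\operatorname{dist}(\theta_t,\mathcal C)\le\gamma D$, and *far* otherwise. Since $\gamma\le1$,
$$\|x_t\|\le\gamma y_t+\sqrt2\gamma D\ \text{ at near times},\qquad q_t\ge\frac{\beta\gamma^2D}{2\sqrt2}\ \text{ at far times}.\tag{15}$$
At far times, $L\ge\beta\gamma^2D^2/4\ge3\mu D^2>\epsilon$. It therefore suffices to show that $y_t\ge D/2$ at near times, because then $L\ge\mu D^2/8>\epsilon$.

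**Lemma 6.** *Let $s<e$ be near times. Suppose the steps taken at near times in $[s,e)$ involve at most $K$ types in total. Then*
$$y_e\ge\min\{y_s,D\}-14g\gamma D/\nu.$$

*Proof.* We may assume $y_e<D$. Absorb the learning rates into the weights. Let $\pi_t=1$ in part (1), and $\pi_t=\prod_{t\le l<e}(1-\mu a_l)\in[0,1]$ in part (2). With sums over $t\in[s,e)$, put
$$A=\sum_t\pi_{t+1}a_t,\qquad B=\sum_t\pi_{t+1}a_tq_t,\qquad v=\sum_t\pi_{t+1}\sum_iw_i^tv_i.$$

In part (1), $y_e\ge y_s-gA+B$. In part (2), $y_e=\pi_sy_s+B$ and $\pi_s=1-\mu A$. So in both parts,
$$y_e\ge\min\{y_s,D\}-gA+B,\qquad\pi_sy_s\le D+gA.\tag{16}$$
Unrolling the update for $x$ gives
$$x_e=\pi_sx_s-\sum_t\pi_{t+1}a_tp_t+\sigma v.$$
By (15), (16) and $\|p_t\|\le q_t/\gamma$, it follows that
$$\sigma\|v\|\le5\gamma D+\gamma gA+B/\gamma.\tag{17}$$

Split $A=A_{\rm near}+A_{\rm far}$ according to the time of each step. Choose a set of exactly $K$ types containing those used at near times. Let $\zeta\in H$ equal $1/K$ on this set and $-1/(n-K)$ elsewhere. Then $K\|\zeta\|=\sqrt{K\omega}$. The weights are nonnegative and $c_j\in[\frac12,1]$, so
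$$\langle\zeta,v\rangle\ge\frac{A_{\rm near}}{2K}-\frac{A_{\rm far}}{n-K}.$$
Cauchy–Schwarz now gives $A\le2\sigma\|v\|/\nu+2\omega A_{\rm far}$. By (15), $A_{\rm far}\le2\sqrt2B/(\beta\gamma^2D)$. Combining these bounds with (17), we obtain
$$gA\le\frac{10g\gamma D}\nu+\frac{2g\gamma}\nu\,gA+\Big(\frac{2g}{\nu\gamma}+\frac{4\sqrt2\,\omega\mu}{\beta\gamma^2}\Big)B\le\frac{10g\gamma D}\nu+\frac{gA}4+\frac{3B}4.$$
The last inequality uses the definition of $\gamma$ and $\gamma\le1$. Hence $gA-B\le14g\gamma D/\nu$, and (16) proves the lemma. ∎

Time $1$ is near, and $y_1\ge D$. Fix any later near time $t$, and cut $[1,t)$ at the first near time of each block. This produces at most $I$ intervals, each with near endpoints. Within each interval, the steps taken at near times belong to a single block, so Lemma 6 applies. By (14),
$$y_t\ge D-14Ig\gamma D/\nu\ge D/2.$$
This proves Theorem 4. ∎
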